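# Minimax Rates for Regression in Phylogenetic Tree Space via Hierarchical Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression when the response is a phylogenetic tree and the target is its conditional Fréchet mean in the Billera–Holmes–Vogtmann space. Existing analyses of local Fréchet regression reach the Euclidean rate by assuming that the whole conditional distribution varies smoothly, and it has been suggested that this assumption is an artifact of the proofs. We determine the minimax rate, up to logarithmic factors, when only the regression function is smooth. For bounded trees with $k$ interior edges and a $\beta$-smooth function of $d$ arbitrarily distributed covariates, the squared error is of order $n^{-\alpha}$, where
$$\alpha=\min\left\{\frac{2\beta}{2\beta+d},\ \frac{2^k\beta}{2\beta+(2^k-1)d}\right\}.$$
This holds for every $k$, $d$ and $\beta>0$. When $2\beta<d$, the Euclidean rate fails already for five leaves, and each additional leaf lowers the exponent. The upper bound uses a Lipschitz map that contracts short edges at $k$ different scales, and it applies to any function class with polynomial entropy. The lower bound combines moment matching with a construction that squares the size of a Fréchet mean whenever a leaf is added.

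## 1 Introduction

Many learning problems have responses that lie in a metric space without linear structure. A standard example is the space of phylogenetic trees of Billera, Holmes and Vogtmann (2001), where the Fréchet mean replaces the expectation. The usual regression estimators take a weighted Fréchet mean of the responses near the query point (Hein, 2009; Petersen and Müller, 2019; Schötz, 2022). They attain the Euclidean rate when the conditional distribution of the response is smooth in the covariate. For real responses, however, the rate $n^{-2\beta/(2\beta+d)}$ needs only a smooth regression function. Schötz (2022, Remark 2) suggests that the extra assumption is "likely an artifact of the proof".

Without that assumption, standard empirical process arguments give the Euclidean rate in tree space when $2\beta>d$. When $2\beta<d$, they give only $n^{-\beta/d}$, which leaves a polynomial gap to the Euclidean lower bound. Appendix A reviews the literature.

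In this paper, we close the gap and show that neither bound is the true rate. The deciding quantity is the excess risk caused by knowing a Fréchet mean only to accuracy $\delta$. It is $\delta^2$ in a Euclidean space. In tree space it can be of order $\delta$, because the squared distance is not smooth where the topology changes. We show that contracting short edges reduces it to order $\delta^{a_k}$, and no further, where
$$a_k=\frac{2^k}{2^k-1}.$$
Our contributions are as follows.

First, we construct a Lipschitz thresholding map with this guarantee (Theorem 1). Least squares over a thresholded net then attains the rate $n^{-2^k/(2+(2^k-1)p)}$ for every class with entropy of order $\varepsilon^{-p}$, $p>2$ (Theorem 2). The noise law may depend on the covariate in an arbitrary way.

Second, we prove a lower bound with the same exponent for Hölder classes (Theorem 3). It holds for i.i.d. data, even if the covariate distribution is known and has a bounded density. To our knowledge, these are the first matching bounds for tree-valued regression with $2\beta<d$.

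Finally, we find the exact order of the displacement of the Fréchet mean when distributions with nearby means are pooled (Theorem 4). We also show that for $\beta\le1$ the upper bound is attained by a geodesically convex program.

## 2 Problem Setup

Fix $k\ge1$ and the leaf set $\{1,\dots,k+3\}$. A *split* is a partition of the leaves into two sets, each with at least two elements. Two splits $A|A'$ and $B|B'$ are *compatible* if one of $A\cap B$, $A\cap B'$, $A'\cap B$, $A'\cap B'$ is empty. Every maximal set of pairwise compatible splits has $k$ elements. Let $\mathcal S$ be the set of splits.

**Definition 1 (Tree space).** The space $\mathcal T_k$ consists of the vectors $q\in[0,\infty)^{\mathcal S}$ whose support is pairwise compatible. The distance $\rho(q,y)$ is the infimum of the Euclidean lengths of paths from $q$ to $y$ inside $\mathcal T_k$.

The coordinate $q_e$ is the length of the interior edge $e$. We identify a split with its unit vector. We write $|q|$ for the Euclidean norm, $q\cdot y$ for the dot product, and $q_A$ for the restriction of $q$ to $A\subset\mathcal S$. A pairwise compatible set $S$ spans the *orthant* $O_S=\{q\ge 0:\operatorname{supp}q\subset S\}$. Let $\mathbb B=\{q\in\mathcal T_k:|q|\le1\}$.

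**Definition 2 (Fréchet mean).** For a distribution $\mu$ on $\mathbb B$, let $F_\mu(q)=\mathbb E_{Y\sim\mu}\,\rho^2(q,Y)$. Its unique minimizer is denoted by $\operatorname{mean}(\mu)$.

We observe i.i.d. copies $\{(X_i,Y_i)\}_{i=1}^n$ of $(X,Y)$. The regression function $m(x)$ is the Fréchet mean of $Y$ given $X=x$. The excess risk of a predictor $g$ bounds its squared error (Lemma 1):
$$R(g):=\mathbb E\big[\rho^2(g(X),Y)-\rho^2(m(X),Y)\big]\ \ge\ \int\rho^2(g,m)\,dP_X. \tag{1}$$
We prove upper bounds for the left side and lower bounds for the right side, so the results apply to both criteria.

Let $\Sigma(\beta,L)$ be the usual Hölder ball of real functions on $[0,1]^d$. Their derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$.

**Definition 3 (Smoothness).** The class $\mathcal H(\beta,L)$ consists of the maps $m:[0,1]^d\to\mathbb B$ such that every coordinate $m_e$ is the positive part of a function in $\Sigma(\beta,L)$.

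Positive parts allow the topology to change with $x$. For instance, each coordinate of a geodesic is the positive part of an affine function. For $\beta\le1$, the definition is equivalent, up to the value of $L$, to $\rho(m(x),m(x'))\le L|x-x'|^\beta$. The results do not depend on this particular definition: the upper bound uses only the entropy of the class, and the lower bound uses only $C^\infty$ maps into one orthant.

Our computations rest on a variational form of the description of geodesics by Owen and Provan (2011).

**Proposition 1.** For $q,y\in\mathcal T_k$, we have $\rho^2(q,y)=|q-y|^2+2G(q,y)$, where
$$2G(q,y)=\min\Big\{\sum_{e\in\operatorname{supp}q}\lambda_eq_e^2+\sum_{f\in\operatorname{supp}y}\nu_fy_f^2\ :\ \lambda,\nu\ge0,\ \ \lambda_e\nu_f\ge1\text{ if }e,f\text{ are incompatible}\Big\}. \tag{2}$$
The distance is attained by a polygonal path. The function $G$ is positively homogeneous in each argument, $0\le G(q,y)\le|q||y|$, and $|q-y|\le\rho(q,y)\le\sqrt2\,|q-y|$.

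### 2.1 A motivating example

Local averaging works for real responses because pooling distributions with nearby means produces a distribution with a nearby mean. This fails quantitatively with five leaves.

Name a split of five leaves by its two-element side, and put $e_1=\{1,2\}$, $e_2=\{3,4\}$, $f_1=\{1,5\}$, $f_2=\{2,3\}$. For $\theta\in[0,\pi/2]$, define
$$u(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad \bar u(\theta)=f_1\cos\theta+f_2\sin\theta.$$

**Example 1.** For small $t>0$, let $\mu_\pm$ put mass $1/2$ at $u(\pi/4\pm t)$, mass $(\cos t)/2$ at $f_2$, and the remaining mass at $0$. Then
$$\operatorname{mean}(\mu_\pm)=\frac{1-\cos t}{2}\,u(\pi/4\pm t),\qquad \operatorname{mean}\Big(\frac{\mu_++\mu_-}{2}\Big)=0.$$
The two means are at distance $\delta\asymp t^3$ from each other. The pooled mean is at distance of order $t^2\asymp\delta^{2/3}$ from both.

The example, verified in Appendix C, shows that local averaging can have a large bias. To find the minimax rate, we must also decide how much of this bias another estimator can remove.

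## 3 Main Results

### 3.1 Generic thresholded least squares estimator

We begin with a deterministic operation on trees. For $\delta\in(0,1]$, define
$$\tau_j=(1+1/k)^{k-j}\,\delta^{(2^k-2^{k-j})/(2^k-1)}\quad(1\le j\le k),\qquad \psi(s)=\min\{1,\,k(s-1)_+\}.$$

> **Algorithm 1: Hierarchical Thresholding $\Pi_\delta$**
>
> **Input:** a tree $z\in\mathbb B$ and an accuracy $\delta$.
> 1. Number the splits so that $z_1\ge z_2\ge\cdots$. Note that $z_j=0$ for $j>k$.
> 2. Set $s_j=\min_{l\le j}\psi(z_l/\tau_l)$ for $j\le k$, and $s_j=0$ for $j>k$.
> 3. Return the tree with edge lengths $s_jz_j$.

If the $j$-th longest edge is below $\tau_j$, it is contracted together with all shorter edges. The ramp $\psi$ makes this operation continuous.

**Theorem 1.** The map $\Pi_\delta:\mathbb B\to\mathbb B$ is well defined and $3k^{3/2}$-Lipschitz for $\rho$. For every distribution $\mu$ on $\mathbb B$ and every $z\in\mathbb B$ with $\rho(z,\operatorname{mean}(\mu))\le\delta$,
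$$F_\mu(\Pi_\delta z)-F_\mu(\operatorname{mean}(\mu))\le67k^2\delta^{a_k}.$$

The map does not depend on $\mu$, so it works for all conditional distributions at once. Because it is Lipschitz, it also preserves the entropy of a function class at coarse scales.

**Assumption 1.** The covariate takes values in an arbitrary measurable space $\mathcal X$, and the following hold.

(a) (Boundedness). $Y\in\mathbb B$ almost surely.

(b) (Entropy). The function $m$ belongs to a known class $\mathcal F$ of measurable maps $\mathcal X\to\mathbb B$. For each $\varepsilon\in(0,1]$, the class contains an $\varepsilon$-net of size at most $\exp(A\varepsilon^{-p})$ for the metric $\sup_x\rho(f(x),g(x))$.

> **Algorithm 2: Thresholded Least Squares**
>
> **Input:** the data, the class $\mathcal F$ and an accuracy $\delta$.
> 1. Take a smallest $\delta$-net $\mathcal F_\delta\subset\mathcal F$.
> 2. Form $\mathcal G=\{\Pi_\delta\circ f:f\in\mathcal F_\delta\}$.
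> 3. Return a minimizer $\hat m$ of $\sum_i\rho^2(g(X_i),Y_i)$ over $g\in\mathcal G$.

Define
$$\alpha_k(p)=\min\left\{\frac2{2+p},\ \frac{2^k}{2+(2^k-1)p}\right\}.$$
For $k\ge2$, the second term is strictly smaller exactly when $p>2$.

**Theorem 2.** Under Assumption 1, Algorithm 2 with $\delta=n^{-\alpha_k(p)/a_k}$ satisfies, for $n\ge2$,
$$\mathbb E\,R(\hat m)\le\begin{cases}C\,n^{-\alpha_k(p)},&p\ne2,\\ C\,n^{-1/2}\log n,&p=2,\end{cases}$$
where $C$ depends only on $k$, $A$ and $p$.

The proofs are in Appendix D. Their main step is to show that, on each orthant, the curvature of $F_\mu$ is dominated by that of one explicit function, whatever $\mu$ is.

### 3.2 Minimax rate over Hölder classes

Let $\mathcal P(\beta,L)$ be the set of all distributions on $[0,1]^d\times\mathbb B$ that have a regression function in $\mathcal H(\beta,L)$. Define
$$\mathcal M_n=\inf_{\hat m}\sup_{P\in\mathcal P(\beta,L)}\mathbb E\int\rho^2(\hat m,m)\,dP_X.$$

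**Theorem 3.** Let $k,d\ge1$, $\beta,L>0$ and $\alpha=\alpha_k(d/\beta)$. There are constants $c,C>0$, depending only on $(k,d,\beta,L)$, such that for all large $n$,
$$\begin{aligned}
c\,n^{-\alpha}&\le\mathcal M_n\le C\,n^{-\alpha}&&\text{if }2\beta>d,\\
c\,n^{-1/2}&\le\mathcal M_n\le C\,n^{-1/2}\log n&&\text{if }2\beta=d,\\
c\,n^{-\alpha}(\log n)^{-3}&\le\mathcal M_n\le C\,n^{-\alpha}&&\text{if }2\beta<d.
\end{aligned}$$
The lower bounds remain valid if $P_X$ is known and is required to have a density bounded by $2^d$.

Consider, for example, Lipschitz functions of four covariates. The Euclidean exponent is $1/3$. The exponent is $2/7$ for five leaves and $4/15$ for six, and it decreases to $1/4$ as the number of leaves grows. For bounded Euclidean responses, the usual rate holds uniformly over all covariate distributions, so the loss is due to the geometry of the response space.

Example 1 alone does not give this lower bound. Its two distributions can be told apart from their mixture by comparing pairs of nearby observations. In Appendix E we replace them by a polynomial curve of distributions along which the mean vanishes and reappears about $\log n$ times. This defeats comparisons of every order up to a multiple of $\log n$.

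### 3.3 Implications for pooling, design and computation

Theorem 1 identifies the worst case of the effect in Example 1.

**Theorem 4.** Suppose finitely many distributions on $\mathbb B$ have means at pairwise distance at most $\delta\le1$. Then the mean of any mixture of them is within $17k\,\delta^{a_k/2}$ of each of their means. For every $k\ge2$ and all small $\delta$, there is an example in which this distance is at least $c_k\delta^{a_k/2}$, with $c_k>0$.

In particular, no map improves the exponent $a_k$ in Theorem 1.

The least favorable covariate distribution in Theorem 3 depends on $n$ and has gaps in its support. The Euclidean rate also fails on a regular grid, which for $d=1$ is the design of Schötz (2022).

**Proposition 2.** Let $k\ge2$ and $n=M^d$, and observe one independent response in $\mathbb B$ at each point of $\{1/M,2/M,\dots,1\}^d$. For large $n$, the minimax integrated squared error over $\mathcal H(\beta,L)$ is at least $c\,n^{-a_k\beta/d}$. This is polynomially slower than the Euclidean rate when $2\beta/d<1-2^{1-k}$.

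Algorithm 2 searches an exponentially large net. For $\beta\le1$, this search can be avoided.

**Proposition 3.** Let $\beta\le1$, and take $\delta$ as in Theorem 2 with $p=d/\beta$. Partition $[0,1]^d$ into cubes of side $1/\lceil\delta^{-1/\beta}\rceil$ with centers $x_c$. Minimize the empirical squared loss over functions that take a constant value $g_c\in\mathbb B$ on each cube, subject to
$$\rho(g_c,g_{c'})\le6k^2L\,|x_c-x_{c'}|^\beta\quad\text{for all }c,c'.$$
This problem is geodesically convex, and its solution attains the upper bounds of Theorem 3.

## 4 Conclusion

We have determined the minimax exponent of distribution-free regression in tree space when only the regression function is smooth. For $2\beta<d$ and at least five leaves, the Euclidean rate requires further assumptions, and without them the exponent depends on the number of leaves. Two questions remain open: (i) the exact logarithmic factors when $2\beta\le d$; (ii) the exact exponent for uniform or regular designs, where our lower bounds do not match the upper bound.

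## Appendix A. Related Literature

### A.1 Regression with metric responses

Petersen and Müller (2019) and Schötz (2022) prove Euclidean rates for local Fréchet regression under smoothness of conditional densities. Schötz (2026) works with smoothness of the conditional law in a transport sense, and Im and Kurisu (2026) dispense with covering conditions on the response space. The local geodesic estimator of Schötz (2022) is analyzed under a bound on the excess Fréchet function of the local approximation. That excess is the quantity controlled by our Theorem 1.

The closest positive result is due to Lin and Müller (2021). They obtain squared error of order $n^{-2/3}$ for Lipschitz curves in tree space without smoothness of the noise law. This case lies in the regime $2\beta>d$.

### A.2 Rates from metric entropy

For real responses and entropy $\varepsilon^{-p}$, the well-specified rate is $n^{-2/(2+p)}$ (Yang and Barron, 1999). For $p>2$, general bounds for empirical risk minimization give $n^{-1/p}$ (Birgé and Massart, 1993). The latter is also the worst-case rate under misspecification (Rakhlin, Sridharan and Tsybakov, 2017). Our model is well specified, yet $\alpha_k(p)$ moves from the first exponent at $k=1$ to the second as $k\to\infty$.

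### A.3 Techniques

Miller, Owen and Provan (2015) and Skwerer, Provan and Marron (2018) study the piecewise formula for the Fréchet function and its derivatives. Hotz et al. (2013) and Barden, Le and Owen (2018) study means at singular points. The $\sqrt2$ comparison in Proposition 1 is due to Amenta et al. (2007).

The chaining in Lemma 9 is standard. Our priors follow the moment matching method for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Placing the design on the flat parts of bumps follows Shen et al. (2020). The repeated squaring resembles the example of J. F. Sturm (2000) for error bounds in semidefinite programming.

## Appendix B. Some Basic Results

**Lemma 1** (Billera, Holmes and Vogtmann, 2001; K.-T. Sturm, 2003). The space $\mathcal T_k$ is a complete CAT(0) space. In particular, $\rho$ is jointly convex along geodesics and $\mathbb B$ is convex. For $\mu$ on $\mathbb B$, the function $F_\mu$ is geodesically convex and has a unique minimizer. This minimizer lies in every closed convex set of full measure, and
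$$F_\mu(q)-F_\mu(\operatorname{mean}(\mu))\ge\rho^2(q,\operatorname{mean}(\mu)).$$

**Lemma 2** (Kolmogorov and Tikhomirov, 1959). For $\varepsilon\le1$, the ball $\Sigma(\beta,L)$ has a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-d/\beta})$.

**Lemma 3** (Maximal inequality). Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. If $|h_i|\le b$ for $i\le N$, then
$$\mathbb E\max_i|(P-P_n)h_i|\le b\sqrt{2\log(2N)/n}.$$

**Lemma 4** (Stone, 1982). Let $X$ be uniform on $[0,1]^d$, and let the response be Bernoulli with conditional mean $g(X)$. Over the $[0,1]$-valued functions $g\in\Sigma(\beta,L)$, the minimax squared $L^2$ risk is at least $c\,n^{-2\beta/(2\beta+d)}$ for large $n$.

## Appendix C. Proofs in Section 2

*Proof of Proposition 1.* Let $I=\operatorname{supp}q\setminus\operatorname{supp}y$ and $J=\operatorname{supp}y\setminus\operatorname{supp}q$. A common split is compatible with all splits of both trees. Hence the constraints in (2) involve only pairs in $I\times J$, and the other variables can be set to zero.

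The squared distance is the infimum of $\int_0^1|\gamma'|^2$ over Lipschitz paths $\gamma$ from $q$ to $y$ in $\mathcal T_k$. Fix such a path. For $e\in I$, let $t_e\in(0,1]$ be the first zero of $\gamma_e$. For $f\in J$, let $t_f\in[0,1)$ be the last zero of $\gamma_f$. If $e$ and $f$ are incompatible, then $t_e\le t_f$, since otherwise both coordinates are positive on $(t_f,t_e)$. By Cauchy–Schwarz,
$$\int_0^1|\gamma'|^2\ge\sum_{e\in I}\frac{q_e^2}{t_e}+\sum_{f\in J}\frac{y_f^2}{1-t_f}+\sum_{e\notin I\cup J}(q_e-y_e)^2.$$

Conversely, take any times satisfying these constraints. Set $\gamma_e(t)=q_e(1-t/t_e)_+$ on $I$ and $\gamma_f(t)=y_f(t-t_f)_+/(1-t_f)$ on $J$, and interpolate the other coordinates linearly. This path stays in $\mathcal T_k$ and attains equality.

Substitute $\lambda_e=1/t_e-1$ and $\nu_f=t_f/(1-t_f)$. Then $t_e\le t_f$ becomes $\lambda_e\nu_f\ge1$, which gives (2). The minimum is attained because the feasible sublevel sets are compact.

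Homogeneity follows from the substitution $(\lambda,\nu)\mapsto(\lambda/c,c\nu)$. For nonzero $q,y$, the choice $\lambda\equiv|y|/|q|$, $\nu\equiv|q|/|y|$ gives $G\le|q||y|$. The choice $\lambda=\mathbf 1_I$, $\nu=\mathbf 1_J$ gives $2G\le|q-y|^2$. ∎

Define $\langle q,y\rangle=q\cdot y-G(q,y)$ and $h_\mu(q)=\mathbb E_{Y\sim\mu}\langle q,Y\rangle$. The function $h_\mu$ is positively homogeneous, and
$$F_\mu(q)-F_\mu(0)=|q|^2-2h_\mu(q). \tag{3}$$

**Lemma 5.** Let $m=\operatorname{mean}(\mu)$.

(a) We have $h_\mu(m)=|m|^2$, and $h_\mu(q)\le|m||q|$ for all $q$.

(b) If $u$ is a local maximizer of $h_\mu$ on $\{q\in\mathcal T_k:|q|=1\}$ and $r=h_\mu(u)\ge0$, then $m=ru$.

*Proof.* On the ray through a unit vector $u$, the minimum of (3) is $-h_\mu(u)_+^2$, attained at $h_\mu(u)_+u$. This proves (a).

For (b), first let $r>0$. Near $ru$, the expression (3) is at least $|q|^2-2r|q|\ge-r^2$. So $ru$ is a local minimizer of $F_\mu$, and it is global by convexity. If $r=0$, apply this case to $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_u$, where $\delta_u$ is the point mass at $u$. We get $F_{\mu_\varepsilon}(\varepsilon u)\le F_{\mu_\varepsilon}(q)$ for all $q$. Now let $\varepsilon\to0$. ∎

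**Lemma 6.** In $\mathcal T_2$, for $\theta,\theta'\in(0,\pi/2)$,
$$\langle u(\theta),\bar u(\theta')\rangle=-\cos\big((\theta-\theta')_+\big),\qquad\langle u(\theta),f_2\rangle=-1.$$
For $y\in O_{\{e_1,e_2\}}$, we have $\langle u(\theta),y\rangle=u(\theta)\cdot y$.

*Proof.* Write $(q_1,q_2)=(\cos\theta,\sin\theta)$ and $(y_1,y_2)=(\cos\theta',\sin\theta')$. The incompatible pairs are $(e_1,f_1)$, $(e_1,f_2)$ and $(e_2,f_2)$. So in (2) the optimal values are $\nu_1=1/\lambda_1$ and $\nu_2=1/\min(\lambda_1,\lambda_2)$, and we may assume $\lambda_2\le\lambda_1$. Therefore
$$2G=\min_{\lambda_1\ge\lambda_2>0}\ \sum_{i=1}^2\big(\lambda_iq_i^2+y_i^2/\lambda_i\big).$$
The unconstrained minimizer $\lambda_i=y_i/q_i$ is feasible exactly when $\theta\ge\theta'$, and it gives $G=\cos(\theta-\theta')$. Otherwise, convexity forces $\lambda_1=\lambda_2$, which gives $G=1$.

For $y=f_2$, we get $2G=\min_\nu(1/\nu+\nu)=2$. Within one orthant there are no constraints, so $G=0$. ∎

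*Verification of Example 1.* The relative interior of $O_{\{e_1,e_2\}}$ is open in $\mathcal T_2$. By Lemma 6,
$$h_{\mu_\pm}(u(\theta))=\tfrac12\big(\cos(\theta-\pi/4\mp t)-\cos t\big).$$
This has the maximum $(1-\cos t)/2$ at $\theta=\pi/4\pm t$. The average of the two functions is $\frac12\cos t\,(\cos(\theta-\pi/4)-1)$, which has the maximum $0$ at $\pi/4$. Lemma 5(b) gives the three means. ∎

## Appendix D. Proofs in Section 3.1

The argument has three steps.

**Step 1.** Bound the curvature of $F_\mu$ on each orthant (Lemmas 7 and 8).

**Step 2.** Evaluate this bound at the thresholded tree (Theorem 1).

**Step 3.** Balance the resulting approximation error against the estimation error (Lemma 9 and Theorem 2).

For a pairwise compatible set $S$, define $N_S(q)=\sum_{\{i,j\}\subset S}(q_i^2+q_j^2)^{1/2}$, where the sum is over pairs of distinct splits.

**Lemma 7.** For every $y\in\mathbb B$, the function $G(\cdot,y)-N_S$ is concave on $O_S$.

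*Proof.* By continuity, it suffices to work in the relative interior. Fix $q$ there, and let $(\lambda,\nu)$ minimize (2). Then $\nu_f$ is the maximum of $1/\lambda_e$ over the splits $e\in S$ incompatible with $f$, or zero if there are none.

For each positive value $\ell$ taken by $\lambda$, put
$$A_\ell=\{e:\lambda_e=\ell\},\qquad B_\ell=\{f:\nu_f=1/\ell\}.$$
The objective equals $\sum_\ell\big(\ell|q_{A_\ell}|^2+|y_{B_\ell}|^2/\ell\big)$. Each constraint involves some $e\in A_\ell$ and $f\in B_{\ell'}$, and it states that $\ell\ge\ell'$. Small independent changes of the distinct values $\ell$ therefore preserve feasibility.

Minimality now gives $\ell=|y_{B_\ell}|/|q_{A_\ell}|$. For $q'\in O_S$ near $q$, the values $|y_{B_\ell}|/|q'_{A_\ell}|$ are still feasible. Hence
$$G(q',y)\le\sum_\ell|y_{B_\ell}|\,|q'_{A_\ell}|,\quad\text{with equality at }q'=q. \tag{4}$$

By Lagrange's identity, the second derivative of $|q_A|$ in a direction $v$ is
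$$\sum_{\{i,j\}\subset A}\frac{(q_iv_j-q_jv_i)^2}{|q_A|^3}\le\sum_{\{i,j\}\subset A}\frac{(q_iv_j-q_jv_i)^2}{(q_i^2+q_j^2)^{3/2}}.$$
The right side is the second derivative of $N_A$. The sets $A_\ell$ are disjoint and $|y_{B_\ell}|\le1$. So the second derivative of the right side of (4) is at most that of $N_S$.

Let $g:[0,1]\to\mathbb R$ be the restriction of $G(\cdot,y)-N_S$ to a segment. We have shown that $g$ is touched from above, at every point, by a smooth function with nonpositive second derivative. Suppose that $g$ falls below its chord. Then, for small $\eta>0$, the function $g(t)-\text{chord}(t)+\eta t(1-t)$ has an interior minimum. The touching function has second derivative at least $2\eta$ there, a contradiction. ∎

**Lemma 8.** Let $m=\operatorname{mean}(\mu)$ and $S=\operatorname{supp}m$, and write $q_{ij}=(q_i,q_j)$. For every $q\in O_S$,
$$F_\mu(q)-F_\mu(m)\le|q-m|^2+2\sum_{\{i,j\}\subset S}D_{ij},\qquad D_{ij}=|q_{ij}|-\frac{q_{ij}\cdot m_{ij}}{|m_{ij}|}.$$

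*Proof.* Put $\Phi(q)=|q|^2+2N_S(q)$. By Proposition 1 and Lemma 7, $F_\mu-\Phi$ is concave on $O_S$. It has a supergradient $\xi$ at the relative interior point $m$, so
$$0\le F_\mu(q)-F_\mu(m)\le\Phi(q)-\Phi(m)+\xi\cdot(q-m).$$
The right side is differentiable at $m$ and is minimized there. Hence $\xi=-\nabla\Phi(m)$, and expanding gives the claim. ∎

*Proof of Theorem 1.* Put $E=7.4\,\delta^{a_k}$. Since $(1+1/k)^{2k}<7.4$, the thresholds satisfy
$$\tau_k=\delta,\qquad\tau_j\ge(1+1/k)\tau_{j+1},\qquad\tau_1^2\le E,\qquad\tau_{j+1}^2/\tau_j\le E. \tag{5}$$

*Ties.* Suppose $z_j=z_{j+1}$ with $j<k$. If $s_j=0$, then $s_{j+1}=0$. Otherwise $z_{j+1}>\tau_j\ge(1+1/k)\tau_{j+1}$, so $\psi(z_{j+1}/\tau_{j+1})=1$ and again $s_{j+1}=s_j$. Thus the output does not depend on how ties are broken. It lies in $\mathbb B$ because no coordinate increases.

*Lipschitz constant.* Consider the convex region $z_1\ge\dots\ge z_k\ge0$ of a maximal orthant. For $l\le j$, the function $z_j\psi(z_l/\tau_l)$ is $(k+2)$-Lipschitz there. Indeed, $\psi\le1$ and $\psi'\le k$, and $z_j\le z_l\le(1+1/k)\tau_l$ wherever $\psi'\ne0$.

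Each output coordinate is a minimum of such functions. So $\Pi_\delta$ maps the region into the same orthant with Lipschitz constant $\sqrt k(k+2)\le3k^{3/2}$. A shortest path consists of finitely many segments, each inside one such region, so the bound holds globally.

*Excess risk.* Let $m=\operatorname{mean}(\mu)$, $S=\operatorname{supp}m$ and $q=\Pi_\delta z$. We have $|z-m|\le\delta$. If $s_j>0$, then $z_j>\tau_j\ge\delta$, so $j\in S$. Hence $q\in O_S$ and Lemma 8 applies.

If $j\le k$ and $s_j<1$, then $z_j\le z_l<2\tau_l\le2\tau_1$ for some $l\le j$. Therefore
$$|q-m|^2\le(\delta+2\sqrt k\,\tau_1)^2\le9kE.$$

Now take $i<j$ in $S$. If $s_i=0$, then $q_{ij}=0$ and $D_{ij}=0$. Suppose $s_i>0$. Then $1,\dots,i$ and $j$ all belong to $S$, and $|S|\le k$ gives $i\le k-1$. Write
$$q_{ij}=s_i\tilde z,\qquad\tilde z=(z_i,\ z_js_j/s_i).$$
If $\tilde z\ne z_{ij}$, then $z_j>0$ and $s_j<s_i$. In that case some $l\in(i,j]$ has $\psi(z_l/\tau_l)<1$, so $z_j\le2\tau_{i+1}$. In either case,
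$$|\tilde z-m_{ij}|\le\delta+2\tau_{i+1}\le3\tau_{i+1},\qquad|\tilde z|\ge z_i>\tau_i.$$
Let $\theta\in[0,\pi/2]$ be the angle between $\tilde z$ and $m_{ij}$. Since $|\tilde z|\sin\theta\le|\tilde z-m_{ij}|$, (5) gives
$$D_{ij}=s_i|\tilde z|(1-\cos\theta)\le|\tilde z|\sin^2\theta\le\frac{9\tau_{i+1}^2}{\tau_i}\le9E.$$
The bound of Lemma 8 is thus at most $9kE+9k(k-1)E\le67k^2\delta^{a_k}$. ∎

**Lemma 9.** Let $Y\in\mathbb B$, and let $\hat g$ minimize the empirical squared loss over a class $\mathcal G$ of maps into $\mathbb B$. Suppose that $\mathcal G$ contains a uniform $2^{-j}$-net of size at most $N_j$ for each $j\ge0$, with $N_j$ nondecreasing. Put $H_j=\log(2N_j)$. Then for every $I\ge0$,
$$\mathbb E\,R(\hat g)\le2\inf_{g\in\mathcal G}R(g)+\frac{CH_I}n+\frac C{\sqrt n}\sum_{j>I}2^{-j}\sqrt{H_j},$$
where $C$ is an absolute constant.

*Proof.* Put $\ell_g=\rho^2(g(X),Y)-\rho^2(m(X),Y)$. Since $\mathbb B$ has diameter at most $2$, we have $|\ell_g|\le4$ and $|\ell_g-\ell_{g'}|\le4\rho(g(X),g'(X))$. By (1), $P\ell_g^2\le16P\ell_g$.

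Let $g^{(j)}$ be a nearest element to $g$ in the $j$-th net. There are at most $N_j^2$ increments $\ell_{g^{(j)}}-\ell_{g^{(j-1)}}$, and each is bounded by $12\cdot2^{-j}$. Telescoping and Lemma 3 give
$$\mathbb EZ\le\frac C{\sqrt n}\sum_{j>I}2^{-j}\sqrt{H_j},\qquad Z:=\sup_g\big|(P-P_n)(\ell_g-\ell_{g^{(I)}})\big|.$$

Partition $\mathcal G$ according to $g^{(I)}$. In each part, fix an element whose risk is within $1/n$ of the infimum over that part. Denote by $g^\circ$ the element fixed in the part of $g$. Then
$$(P-2P_n)(\ell_g-\ell_{g^\circ})=2(P-P_n)(\ell_g-\ell_{g^\circ})-P(\ell_g-\ell_{g^\circ})\le4Z+1/n.$$

Take $\eta=1/64$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives
$$P\exp\big(\eta(P\ell_g-2\ell_g)\big)\le\exp\big((-\eta+64\eta^2)P\ell_g\big)=1.$$
By independence and Jensen's inequality, $\mathbb E\max_{g^\circ}(P-2P_n)\ell_{g^\circ}\le64H_I/n$.

Finally, $R(\hat g)\le(P-2P_n)\ell_{\hat g}+2P_n\ell_g$ for every fixed $g\in\mathcal G$. Taking expectations completes the proof. ∎

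*Proof of Theorem 2.* Some $f\in\mathcal F_\delta$ is uniformly within $\delta$ of $m$. Applying Theorem 1 to each conditional distribution gives
$$R(\Pi_\delta\circ f)\le67k^2\delta^{a_k}=67k^2n^{-\alpha_k(p)}.$$

An $\varepsilon$-net of $\mathcal F$ yields a $2\varepsilon$-net inside $\mathcal F_\delta$ of no larger size, and its image is a $6k^{3/2}\varepsilon$-net of $\mathcal G$. Also $\log|\mathcal G|\le A\delta^{-p}$. So Lemma 9 applies with $H_j\le C\min(2^j,1/\delta)^p$.

If $p<2$, take $2^I\asymp n^{1/(2+p)}$. The last two terms of Lemma 9 are of order
$$2^{Ip}/n+2^{I(p/2-1)}/\sqrt n\asymp n^{-2/(2+p)}.$$
If $p=2$, take $I=0$. They are then $O(n^{-1/2}\log n)$.

If $p>2$, take $I=0$. They are then $O(\delta^{1-p/2}/\sqrt n)$. Here $\delta=n^{-(2^k-1)/(2+(2^k-1)p)}$, so $\delta^{1-p/2}/\sqrt n=n^{-\alpha_k(p)}$. ∎

## Appendix E. Proofs in Section 3.2

The lower bound also has three steps.

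**Step 1.** Build a polynomial curve of distributions on $\mathcal T_2$ whose mean oscillates (Lemma 10).

**Step 2.** Put two nearly indistinguishable priors on this curve (Lemma 11).

**Step 3.** Transfer the curve to $\mathcal T_k$, one leaf at a time (Lemma 12).

**Lemma 10.** There are absolute constants $c_0,c_1>0$ with the following property. Let $D\ge2$ be an integer and let $0<t\le c_0D^{-3/2}$. There exist finitely supported distributions $\bar\mu$ and $\mu_s$, $s\in[0,1]$, on the unit ball of $\mathcal T_2$, and points $s_0<\dots<s_D$ in $[0,1]$, such that:

(a) We have $d\mu_s/d\bar\mu=1+\Delta_s$, where $|\Delta_s|\le6t$ and each $\Delta_s(y)$ is a polynomial in $s$ of degree at most three.

(b) For even $j$, $\operatorname{mean}(\mu_{s_j})=0$. For odd $j$, $\operatorname{mean}(\mu_{s_j})=r_2u(\theta_j)$, where $r_2=c_1t^2/D^3$ and $|\theta_j-\pi/4|\le3t$.

*Proof.* Define a quadratic spline and a cubic polynomial by
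$$V(\zeta)=\frac{\zeta^2}2+\frac1{2D}\sum_{l=0}^{D-1}\Big(\zeta-\frac lD\Big)_+^2,\qquad Q(\zeta)=\frac{\zeta^2}2+\frac\zeta6\Big(\zeta+\frac1D\Big)\Big(\zeta+\frac1{2D}\Big).$$
The Bernoulli polynomial $B(x)=x(x-\frac12)(x-1)$ satisfies $B(x+1)-B(x)=3x^2$. Summing this identity shows that
$$W(\zeta):=Q(\zeta)-V(\zeta)=\frac{B(\{D\zeta\})}{6D^3}\quad\text{for }\zeta\in[0,1],$$
where $\{\cdot\}$ is the fractional part. Thus $|W'|\le1/12$ on $[0,1]$. Moreover, $W$ has $2D$ critical points in $(0,1)$, at which it alternates between $\eta$ and $-\eta$, where $\eta=\sqrt3/(216D^3)$.

Let $w_0(s)+w_1(s)\zeta$ be the tangent line to $Q$ at $s$. That is, $w_1(s)=Q'(s)$ and $w_0(s)=Q(s)-sQ'(s)$. Both are bounded in absolute value by $3$ on $[0,1]$. Define $\mu_s$ by the following masses.

| Atom | Mass |
|---|---|
| $e_1$ | $\big(1+t^2w_0(s)+tw_1(s)\big)/(8\sqrt2)$ |
| $e_2$ | $\big(1+t^2w_0(s)-tw_1(s)\big)/(8\sqrt2)$ |
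| $f_2$ | $1/8$ |
| $u(\pi/4-tl/D)$ and $\bar u(\pi/4-tl/D)$, for $0\le l<D$ | $1/(8D)$ each |
| $0$ | the remainder |

Define $\bar\mu$ in the same way with $w_0=w_1=0$. Its mass at $0$ exceeds $0.44$, and (a) follows for small $c_0$.

For $|\zeta|\le3$, put $M_s(\zeta)=8t^{-2}h_{\mu_s}(u(\pi/4-t\zeta))$. By Lemma 6,
$$t^2M_s(\zeta)=(1+t^2w_0)\cos(t\zeta)+tw_1\sin(t\zeta)-1-\frac1D\sum_{l=0}^{D-1}\Big[1-\cos\big(t(\zeta-l/D)_+\big)\Big].$$
Taylor expansion gives
$$M_s(\zeta)=g_s(\zeta)+O(t^2),\qquad g_s(\zeta):=w_0(s)+w_1(s)\zeta-V(\zeta),$$
with an absolute constant in the error term. Choose $c_0$ so small that this error is at most $\eta/2$.

The function $V$ is $C^1$ and $1$-strongly convex, while $g_s(s)=W(s)$ and $g_s'(s)=W'(s)$. Hence
$$g_s(\zeta)\le W(s)+W'(s)(\zeta-s)-\tfrac12(\zeta-s)^2. \tag{6}$$
In particular, $g_s(\pm3)\le g_s(s)-1$. So $M_s$ attains its maximum $M^*(s)$ over $[-3,3]$ at an interior point, which gives a local maximizer of $h_{\mu_s}$ on the unit sphere.

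If $s$ is a critical point of $W$, then (6) gives $\max g_s=W(s)=\pm\eta$. At these $2D$ points, the continuous function $M^*$ is therefore alternately at least $\eta/2$ and at most $-\eta/2$. It takes both values $0$ and $\eta/4$ in each of the $2D-1\ge D+1$ open intervals between them.

Choose $s_0<\dots<s_D$ in successive intervals, with $M^*(s_j)=0$ for even $j$ and $M^*(s_j)=\eta/4$ for odd $j$. Lemma 5(b) gives (b) with $r_2=t^2\eta/32$. ∎

**Lemma 11.** In the setting of Lemma 10, there are distributions $\pi_0$ on the even indices and $\pi_1$ on the odd indices such that, for every integer $0\le K\le1/(144t^2)$,
$$\operatorname{TV}\Big(\mathbb E_{j\sim\pi_0}\mu_{s_j}^{\otimes K},\ \mathbb E_{j\sim\pi_1}\mu_{s_j}^{\otimes K}\Big)\le2\cdot2^{-D/3}.$$

*Proof.* The divided difference weights $\omega_j=\prod_{i\ne j}(s_j-s_i)^{-1}$ alternate in sign and annihilate polynomials of degree less than $D$. Let $\pi_0$ and $\pi_1$ be proportional to $|\omega_j|$ on the even and odd indices. Their normalizing constants agree because $\sum_j\omega_j=0$. So the two priors give the same expectation to every polynomial in $s_j$ of degree less than $D$.

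The density of $\mu_s^{\otimes K}$ with respect to $\bar\mu^{\otimes K}$ is
$$\sum_{I\subset\{1,\dots,K\}}\ \prod_{i\in I}\Delta_s(y_i).$$
The terms with $|I|<D/3$ cancel in the difference of the two mixtures. Terms with different $I$ are orthogonal in $L^2(\bar\mu^{\otimes K})$, because each $\Delta_s$ has mean zero. The squared $L^2$ norm of the difference is therefore at most
$$4\sum_{i\ge D/3}\binom Ki(36t^2)^i\le4\sum_{i\ge D/3}4^{-i}\le\frac{16}3\,4^{-D/3}.$$
The total variation distance is at most half of the $L^2$ norm. ∎

For $l\ge3$, let $e_0$ be the split of $\{1,\dots,l+3\}$ with side $\{1,l+3\}$. Another split is compatible with $e_0$ exactly when it keeps these two leaves together. Deleting the leaf $l+3$ identifies such splits with the splits of $\mathcal T_{l-1}$ and preserves compatibility. In this way we regard $\mathcal T_{l-1}$ as a subset of $\mathcal T_l$.

Let $v\in\mathcal T_l$ be the unit vector that gives length $l^{-1/2}$ to each split $\{1,\dots,i\}\,|\,\{i+1,\dots,l+3\}$, for $2\le i\le l+1$. For $\mu$ on the unit ball of $\mathcal T_{l-1}$, define $\mu^\uparrow$ as follows: draw $Y\sim\mu$, and output $(e_0+Y)/2$ or $v/2$ with equal probabilities. This is a fixed Markov kernel into the unit ball of $\mathcal T_l$.

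**Lemma 12.** If $m=\operatorname{mean}(\mu)$ and $r=|m|\le l^{-1/2}$, then
$$\operatorname{mean}(\mu^\uparrow)=r^\uparrow\,\frac{e_0+m}{\sqrt{1+r^2}},\qquad r^\uparrow=\frac{\sqrt{1+r^2}-1}4\in\Big[\frac{r^2}{10},\frac{r^2}8\Big].$$

*Proof.* Consider the unit vectors $q=ae_0+q'$ with $a>0$, $q'\in\mathcal T_{l-1}$ and $b:=|q'|^2<1/l$. They form an open subset of the unit sphere. We claim that $\langle q,v\rangle=-1$ on this set.

Every split of $v$ is incompatible with $e_0$, so $q\cdot v=0$. The splits of $v$ form a maximal compatible set, so every split of $q'$ is incompatible with at least one of them.

Take any feasible point of (2), and let $\nu_-$ and $\nu_+$ be the smallest and largest $\nu_f$. Then $\lambda_{e_0}\ge1/\nu_-$, and $\lambda_e\ge1/\nu_+$ on $\operatorname{supp}q'$. Also,
$$\sum_f\nu_fv_f^2\ge(1-1/l)\nu_-+\nu_+/l\ge(1-b)\nu_-+b\nu_+.$$
The objective is thus at least $(1-b)(\nu_-+1/\nu_-)+b(\nu_++1/\nu_+)\ge2$. Together with $G\le|q||v|=1$, this proves the claim.

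By (2), $\langle q,e_0+Y\rangle=a+\langle q',Y\rangle$. Lemma 5(a) then gives
$$4h_{\mu^\uparrow}(q)=a+h_\mu(q')-1\le a+r|q'|-1\le\sqrt{1+r^2}-1.$$
Equality holds at $q=(e_0+m)/\sqrt{1+r^2}$, which belongs to the open set. Lemma 5(b) completes the proof. ∎

We record the effect of lifting from $\mathcal T_2$ to $\mathcal T_k$. Put $\kappa=2^{k-1}$, and let $r_2\le k^{-1/2}$. A zero mean stays zero. Means $r_2u(\theta_j)$ with $|\theta_j-\pi/4|\le3t$ become points $m_j$ in a common orthant with a common norm $r_k$, where $r_l=r_{l-1}^\uparrow$. The lift to $\mathcal T_l$ multiplies their differences by at most $r_l$. Consequently,
$$r_k^2\asymp r_2^{\kappa},\qquad|m_j-m_{j'}|\le6t\,r_2r_3\cdots r_k\le6t\,r_2^{\kappa-1}, \tag{7}$$
with constants depending only on $k$.

*Proof of Theorem 3.* By Lemma 2 and Proposition 1, the class $\mathcal H(\beta,L)$ satisfies Assumption 1(b) with $p=d/\beta$. Theorem 2 and (1) give the upper bounds.

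If $Y$ takes values in $\{0,e\}$ for one split $e$, its Fréchet mean is its ordinary mean on the convex segment $[0,e]$. Lemma 4 then gives $\mathcal M_n\ge c\,n^{-2\beta/(2\beta+d)}$. It remains to treat $k\ge2$ and $\gamma:=\beta/d<1/2$.

*Parameters.* For a small constant $c_2>0$, set
$$D=6\lceil\log_2n\rceil,\qquad t=c_2\big(n^{-\gamma}D^{3(\kappa-1)}\big)^{1/(2\kappa-1+2\gamma)},\qquad M=\big\lceil(288nt^2)^{1/d}\big\rceil.$$
Then $t$ tends to zero polynomially and $nt^2\to\infty$. For large $n$, Lemmas 10–12 apply and $M^d\le n$. Let $\tilde\mu_j$ be the lift of $\mu_{s_j}$ to $\mathcal T_k$, and let $m_j$ be its mean.

*The two hypotheses.* Partition $[0,1]^d$ into $M^d$ cubes with centers $x_c$. Let $P_X$ be uniform on the union of the concentric cubes of half the side length, so that its density is bounded by $2^d$.

Under hypothesis $\omega\in\{0,1\}$, draw independent labels $j(c)\sim\pi_\omega$. On the inner cube around $x_c$, let the conditional law of $Y$ be $\tilde\mu_{j(c)}$.

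Under hypothesis $0$, the regression function is zero. For hypothesis $1$, fix a $C^\infty$ bump $b:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. A version of the regression function is
$$m(x)=m_1+\sum_cb\big(M(x-x_c)\big)\,(m_{j(c)}-m_1). \tag{8}$$
It takes values in the intersection of $\mathbb B$ with one orthant. By (7), the Hölder norm of each coordinate is at most
$$r_k+CM^\beta t\,r_2^{\kappa-1}\le r_k+C'n^\gamma t^{2\kappa-1+2\gamma}D^{-3(\kappa-1)}=o(1)+C'c_2^{2\kappa-1+2\gamma}.$$
This is at most $L$ for small $c_2$ and large $n$. So both priors are supported on $\mathcal P(\beta,L)$.

*Indistinguishability.* The expected number of observations in each cube is at most $1/(288t^2)$. By the Chernoff bound, the probability that some cube contains more than $1/(144t^2)$ observations is at most $n\exp(-1/(864t^2))=o(1)$.

Condition on covariates outside this event. The responses in different cubes are independent under each prior, and lifting cannot increase total variation. Summing Lemma 11 over the cubes bounds the conditional distance by $2M^d2^{-D/3}\le2/n$. The total variation distance between the two laws of the sample therefore tends to zero.

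*Separation.* Under hypothesis $\omega$, we have $|m|=\omega r_k$ on the support of $P_X$. For any estimator, put $Z=(\int|\hat m|^2dP_X)^{1/2}$. Its loss is at least $(Z-\omega r_k)^2$. Comparing $Z$ with $r_k/2$ is a test between the two hypotheses, so
$$\mathcal M_n\ge(1-o(1))\,r_k^2/8.$$
By (7),
$$r_k^2\asymp(t^2/D^3)^\kappa\asymp n^{-\frac{2\kappa\gamma}{2\kappa-1+2\gamma}}\ D^{-\frac{3\kappa(1+2\gamma)}{2\kappa-1+2\gamma}}.$$
The exponent of $n$ is $-\alpha$. Since $\gamma\le1/2$, we have $\kappa(1+2\gamma)\le2\kappa-1+2\gamma$, so the last factor is at least $D^{-3}$. ∎

## Appendix F. Proofs in Section 3.3

*Proof of Theorem 4.* Let $\mu=\sum_iw_i\mu_i$ be the mixture, and put $m_i=\operatorname{mean}(\mu_i)$, $\bar m=\operatorname{mean}(\mu)$ and $q=\Pi_\delta m_1$. Since $F_{\mu_i}(\bar m)\ge F_{\mu_i}(m_i)$, Lemma 1 and Theorem 1 give
$$\rho^2(q,\bar m)\le F_\mu(q)-F_\mu(\bar m)\le\sum_iw_i\big(F_{\mu_i}(q)-F_{\mu_i}(m_i)\big)\le67k^2\delta^{a_k}.$$
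The same bound holds for each $\rho^2(q,m_i)$. The triangle inequality proves the first claim.

For the second claim, lift the distributions of Example 1 to $\tilde\mu_\pm$ on $\mathcal T_k$. Lifting commutes with mixing, so their equal mixture has mean zero. By (7) with $r_2\asymp t^2$, their means satisfy
$$|m_\pm|\asymp t^{2^{k-1}},\qquad|m_+-m_-|\le Ct^{2^k-1}. \tag{9}$$
Choose $t$ so that $Ct^{2^k-1}=\delta$. ∎

*Proof of Proposition 2.* Use $\tilde\mu_\pm$ from the preceding proof, with $t^{2^k-1}=cM^{-\beta}$ for a small constant $c$.

Under hypothesis $0$, every response has law $(\tilde\mu_++\tilde\mu_-)/2$, and $m=0$. Under hypothesis $1$, give each grid point an independent uniform sign and the corresponding law $\tilde\mu_\pm$. Interpolate the means as in (8), with bumps centered at the grid points. By (9), for large $n$ the resulting function lies in $\mathcal H(\beta,L)$ and has norm at least $|m_+|/2$ everywhere.

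The two hypotheses induce the same law for the data. The separation argument in the proof of Theorem 3 gives a lower bound of order $|m_+|^2\asymp n^{-a_k\beta/d}$. Finally, $a_k\beta/d<2\beta/(2\beta+d)$ is equivalent to $2\beta/d<1-2^{1-k}$. ∎

*Proof of Proposition 3.* Convexity follows from Lemma 1. Two trees together have at most $2k$ nonzero coordinates, so Proposition 1 gives
$$\rho(m(x),m(x'))\le2\sqrt k\,L|x-x'|^\beta.$$
On each cube, $m$ is therefore within $C_1\delta$ of $m(x_c)$ for a constant $C_1$. We may assume $C_1\delta\le1$, since the remaining values of $n$ are bounded. By Theorem 1, the values $g_c=\Pi_{C_1\delta}(m(x_c))$ are feasible and have excess risk $O(\delta^{a_k})$.

For any feasible $(g_c)$, each coordinate extends from the centers to a bounded Hölder function on $[0,1]^d$. Lemma 2 thus bounds the entropy of the feasible class by $C\varepsilon^{-p}$.

For $\varepsilon<\delta$, refine a $\delta$-net separately on each of the $O(\delta^{-p})$ cubes. This bounds the entropy by $C\delta^{-p}(1+\log(\delta/\varepsilon))$. The scales below $\delta$ then contribute $O(\delta^{1-p/2}/\sqrt n)$ in Lemma 9, so the calculation in the proof of Theorem 2 applies unchanged. ∎
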